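# Two Items per Query Suffice: Almost Optimal Point Location by Generalized Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point location asks for the signs that a hidden linear function takes on $n$ known items in $\mathbb R^d$. A generalized comparison asks which of two items has the larger value after each has been rescaled. Kane, Lovett and Moran showed that $O(d^3\log d\log n)$ such queries suffice in expectation, while counting gives a lower bound of $\Omega(d\log(n/d))$. We close this gap up to a factor $d^{o(1)}$. For every set of real items, a zero-error randomized algorithm finds all the signs with $d\cdot2^{O(\sqrt{\log d\log\log d})}\log n$ generalized comparisons in expectation. We also lower the deterministic bound from $O(d^4\log d\log n)$ to $O(d^2\log d\log n)$. The main tool is a compression theorem for decision trees that compare differences of variables with constants.

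## 1 Introduction

Suppose that a user's utility is linear in $d$ features, and that we want to know exactly which of $n$ catalog items have positive utility. Dually, we want to find the cell of a hyperplane arrangement that contains a hidden point. If we may ask about arbitrary vectors, then $d^{1+o(1)}\log n$ sign queries suffice (Hopkins et al., 2020).

Those vectors are synthetic combinations of many items. They may mean nothing to a user, and they are dense even when the items are sparse. Comparing two actual items avoids both defects, but plain comparisons can require $\Omega(n)$ queries already in $\mathbb R^3$ (Kane et al., 2017). Kane, Lovett and Moran (2018) therefore introduced *generalized comparisons*, in which the two items may be rescaled. They obtained a logarithmic dependence on $n$ with a cubic dependence on $d$. This left open whether the restriction to two items costs a polynomial factor in the dimension. We show that it does not.

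Our use of central cuts is loosely inspired by the noise-robust active ellipsoid search of Yao et al. (2022), which was designed to learn from a user whose comparisons are inaccurate. The methods are similar in two respects. First, a cut confined to a two-dimensional span has one free coefficient, and this is enough to send it through the center of the current uncertainty. Second, when the available information is too inaccurate to use, a round can be spent preparing for later ones. In our setting the span is that of two items, and the center is a weighted median of the thresholds that the computation might need in the future. We keep no ellipsoid, and we need a new argument to bound the number of preparation rounds.

We prove two results on point location: an almost linear randomized bound, which determines the exponent of $d$, and a nearly quadratic deterministic bound. Neither assumes a margin or bounded bit complexity. As in the earlier work, we count queries and not running time.

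## 2 Related Work

Point location with unrestricted linear queries goes back to Meyer auf der Heide (1984) and Meiser (1993). Ezra and Sharir (2019) reached a nearly quadratic dependence on $d$. Hopkins et al. (2020) obtained $O(d\log^2d\log n)$ queries with bounded error, and zero error with an additional $d^{1+o(1)}$ queries. None of these algorithms is restricted to pairs of items.

A second line of work studies simple queries. For integer items with entries bounded by $w$, Kane, Lovett and Moran (2019) use $O(d\log(dw)\log n)$ plain comparisons. Black et al. (2025) avoid synthetic points when the hidden direction belongs to a known finite set. For arbitrary real items, the best bounds we know are those of Kane, Lovett and Moran (2018):

| Generalized comparisons | Previous | This paper |
|---|---|---|
| Zero-error randomized | $O(d^3\log d\log n)$ | $d^{1+o(1)}\log n$ |
| Deterministic | $O(d^4\log d\log n)$ | $O(d^2\log d\log n)$ |

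Several of our ingredients are classical. Paying for comparisons by counting possible outcomes follows Fredman (1976). Large-volume bases are the barycentric spanners of Awerbuch and Kleinberg (2008). Our spanning-forest estimate is a proximity argument in the spirit of Tardos (1985). We also use dyadic batching (Bentley and Saxe, 1980), coordinated sampling (Brewer et al., 1972), and the entropy potential of the cut-matching game (Khandekar et al., 2007).

## 3 The Problem of Point Location by Comparisons

The items $h_1,\dots,h_n\in\mathbb R^d$ are known, with $d\ge3$ and $n\ge2$. The vector $x\in\mathbb R^d$ is hidden. Write $y_i=\langle h_i,x\rangle$. Each round has two steps:

1. The algorithm chooses items $i,j$ and real numbers $\alpha,\alpha'$.
2. It observes $\operatorname{sign}(\alpha y_i-\alpha' y_j)\in\{-,0,+\}$.

Taking $\alpha'=0$ gives a label query. The algorithm must output every $\operatorname{sign}(y_i)$ without error. Its cost is the expected number of rounds for the worst $x$.

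We may assume that the items are nonzero and pairwise nonparallel. For a given item set, our constructions involve a finite family $\mathcal G$ of nonzero linear forms. It includes the items, every possible query, and every threshold defined below. Call $x$ *generic* if no form in $\mathcal G$ vanishes at $x$.

It suffices to treat generic inputs. Fix a generic $w$, and run the algorithm on both $x+\varepsilon w$ and $x-\varepsilon w$ for infinitesimal $\varepsilon>0$. The answer to a query is its answer at $x$ if that is nonzero, and its known sign at $\pm w$ otherwise. Then $y_i=0$ exactly when the two runs disagree on item $i$. From now on $x$ is generic.

### 3.1 Modeling Comparisons as Differences

Once the signs of $y_j$ and $y_k$ are known, one query compares $|y_j|$ with $e^c|y_k|$. In the variables $u_j=\ln|y_j|$, it compares $u_j-u_k$ with $c$.

**Definition 1.** A *request* is a triple $(j,k,c)$ with $j\ne k$, and its answer is the sign of $u_j-u_k-c$. A *difference tree* is a binary decision tree whose internal nodes are requests. It has *parameters* $(m,T,N)$ if it has at most $m$ variables, its depth is at most $T$, and the input is promised to reach one of $N$ specified leaves.

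To *simulate* a tree is to find the leaf reached by $u$, using queries of the same form with any constants. As above, inputs are generic, so ties do not occur. By increasing the parameters, we assume that $m$ is a power of two and that $T\ge m\ge4$.

## 4 Almost Optimal Point Location from Pairs of Items

We first construct a difference tree that labels a quarter of the remaining items. Its depth is a large polynomial in $d$, but the logarithm of its number of leaves is nearly linear in $d$. We then show how to simulate any such tree cheaply.

### 4.1 Preliminaries: A Deep Tree with Few Leaves

**Lemma 1.** For every nonempty set $U$ of items there is a set $R\subseteq U$ of size $O(d)$ with the following property. For each choice of signs on $R$, there is a difference tree in the variables $(\ln|y_j|)_{j\in R}$ with
$$T=d^{O(1)},\qquad \log N=O(d\log^2d),$$
such that the signs on $R$ and the leaf reached determine the signs of at least $|U|/4$ items of $U$.

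The proof is in Appendix A. A *phase* queries the signs on $R$, simulates the tree, and removes from $U$ the items whose signs are determined. After $O(\log n)$ phases no item remains.

### 4.2 Warm-up: Quadratic Depth from Central Cuts

**Technical Highlight I: Cutting at the Center of Future Thresholds.** A tree may return to the same pair many times, with constants that depend on answers we have not yet seen. We try to answer all those future requests at once.

Let $\Omega$ be a finite set of *hypotheses*. Each $\omega\in\Omega$ assigns to each pair $(j,k)$ a set $\Theta_\omega(j,k)$ of at most $Z$ real thresholds. A *meter* of capacity $P$ keeps weights $w_\omega$, initially $1$, and serves up to $P$ calls of the following form.

> **Algorithm 1: Measure $(j,k)$**
>
> 1. For every $\omega$, put mass $w_\omega$ on each point of $\Theta_\omega(j,k)$. Set $I=\mathbb R$.
> 2. Repeat $s=\lceil\log_2(ZP)\rceil$ times, stopping early if $I$ has no mass. Compare $u_j-u_k$ with a threshold that is a median of the mass in $I$, and replace $I$ by the open subinterval containing $u_j-u_k$.
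> 3. Double $w_\omega$ for every $\omega$ with $I\cap\Theta_\omega(j,k)\ne\emptyset$. Return $I$.

A call is *faulty for $\omega$* if it doubles $w_\omega$. Even a faulty call returns an interval containing the true difference. The interval is simply too wide for that hypothesis.

**Lemma 2.** For every $\omega$, at most $F=\log_2|\Omega|+2$ calls to a meter are faulty for $\omega$.

The *warm-up rule* handles a request $(j,k,c)$ as follows. If the latest interval for $u_j-u_k$ excludes $c$, infer the answer. Otherwise, or if the pair has not been measured, ask the request directly and then measure the pair.

**Theorem 1.** A difference tree with parameters $(m,T,N)$ can be simulated deterministically with $O((m^2+\log N)\log T)$ queries. Consequently, point location can be solved deterministically with $O(d^2\log d\log n)$ generalized comparisons.

Both statements are proved in Appendix B.

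### 4.3 Robust Search with Few Pairs

To remove the term $m^2$, we must infer most differences from measurements of other pairs. We do this with richer hypotheses.

A hypothesis now consists of one of the $N$ leaves and a forest formed by requests on the path to that leaf. Here a request $(j,k,c)$ is viewed as an edge $jk$. Thus $|\Omega|\le N(T+1)^m$.

The hypothesis determines a vector $o$ by requiring $o_j-o_k=c$ on every forest edge, and $o_j=0$ at the least variable of each component. For each request $e=(j,k,c)$ on the path, put $\beta_e=c-(o_j-o_k)$. Define
$$\Gamma_\omega=\Big\{\frac{i\beta_e}{4m}: e\text{ on the path},\ i\in\mathbb Z,\ |i|\le4m\Big\}\cup\{0\},\qquad \Theta_\omega(j,k)=o_j-o_k+\Gamma_\omega .$$
We can take $Z=9mT$.

The *true hypothesis* consists of the leaf reached by $u$ and a minimum spanning forest of its requests under the weights $|u_j-u_k-c|$. Ties between forests are broken by a fixed rule. From now on, "faulty" refers to this hypothesis. Put $v=u-o$ for its vector $o$. By genericity, the coordinates of $v$ are distinct.

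**Lemma 3.** Let $(j,k,c)$ be a request on the path of $u$, and let $v_q$ lie weakly between $v_j$ and $v_k$. Let $I_{jq}$ and $I_{kq}$ be intervals returned by nonfaulty measurements of $(j,q)$ and $(k,q)$, with the convention $I_{qq}=\{0\}$. Then $c\notin I_{jq}-I_{kq}$.

The interval $I_{jq}-I_{kq}$ contains $u_j-u_k$, so in this case it answers the request.

**Technical Highlight II: Sorting Without Seeing the Order.** Lemma 3 suggests running quicksort on $v$. However, $o$ depends on future requests, so we cannot see on which side of a pivot a variable lies. We see only that the pivots have failed to answer a request. This means that no pivot separates its endpoints, unless a measurement was faulty.

Merging the endpoints into a cluster would let a single fault join two large clusters. Instead, each variable holds a probability vector, and we average the vectors of the two endpoints. A fault then misplaces only a constant amount of mass.

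Set
$$L=\lceil10\ln T\rceil,\qquad \rho=2^{\lceil\sqrt{\log_2m\,\log_2L}\rceil},\qquad M_\ell=m/\rho^\ell,$$
and let $\Lambda$ be the first $\ell\ge0$ with $M_\ell\le2\rho$. Each level $\ell=0,\dots,\Lambda$ has its own meter, of capacity $6\rho L^3T$. Hence $s=O(L)$.

A *group* at level $\ell$ receives a subsequence of the requests, involving at most $M_\ell$ variables. The single group at level $0$ receives all requests. Groups at level $\Lambda$ use the warm-up rule, each with its own table of intervals.

A group at level $\ell<\Lambda$ numbers its variables $0,1,2,\dots$ in order of appearance. It sends each request to the *unit* indexed by the smallest dyadic interval containing the numbers of both endpoints. Variables in the first half of this interval are the unit's *seniors*, and those in the second half are its *juniors*. Every request of a unit joins a senior to a junior, and all seniors are known when its first request arrives.

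> **Algorithm 2: Robust Pivot Search, in a unit at level $\ell<\Lambda$**
>
> **Initialization.** At the first request, set $b=M_\ell/(2\rho)$ and draw $\rho L$ pivots independently and uniformly from the seniors. To *refresh* a variable is to measure it against every pivot other than itself.
>
> **Members.** All seniors join at initialization. A junior joins when its first request in this unit arrives. On joining, variable $j$ is refreshed, receives the point mass $p_j$ at $j$, and draws an independent uniform $\xi_j\in(0,1)$.
>
> **Tags.** Member $j$ permanently acquires *tag* $t$ as soon as $Lp_j(t)\ge\xi_t$. The seniors with tag $t$ are divided, in order of acquisition, into chunks of size $b$, the last possibly incomplete. So are the juniors with tag $t$.
>
> **On request $(j,k,c)$,** use the first rule that applies.
>
> 1. **Inference.** If $c\notin I_{jq}-I_{kq}$ for some pivot $q$, using this unit's latest intervals, return the implied answer.
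> 2. **Preparation.** If $\|p_j-p_k\|_1>1$, ask the request directly. Replace both vectors by $(p_j+p_k)/2$, and refresh $j$ and $k$.
> 3. **Delegation.** If $j$ and $k$ share a tag, take the least such tag $t$. Pass the request to the group at level $\ell+1$ indexed by this unit, $t$, and the two chunks containing $j$ and $k$. If they share no tag, ask the request directly.

A group created by delegation has at most $2b=M_{\ell+1}$ variables, as required. Every returned answer is correct, whatever the random choices.

Let $V_\ell$ be the sum, over the groups at level $\ell$, of the number of variables in their requests.

**Lemma 4.** For every generic input that satisfies the promise:

1. Level $\ell$ makes $O(\rho L^4\,\mathbb EV_\ell+FL)$ queries in expectation, and its meter never exceeds its capacity.
2. For $\ell<\Lambda$, we have $\mathbb EV_{\ell+1}\le7L^3\,\mathbb EV_\ell+3\rho^2L^2F$.

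Group sizes therefore shrink by a factor $\rho$ per level, while the multiplier on their total size is only polynomial in $L$. This gives our main result.

**Theorem 2.**

1. A difference tree with parameters $(m,T,N)$ can be simulated with zero error using
$$(m+\log N)\,L^7\,2^{O(\sqrt{\log m\log L})}$$
queries in expectation.
2. For any $n$ items in $\mathbb R^d$, point location can be solved with zero error using
$$d\cdot2^{O(\sqrt{\log d\log\log d})}\log n$$
generalized comparisons in expectation.

The proofs are in Appendix C. In particular, if each item has at most $k$ nonzero coordinates, then $d^{1+o(1)}\log n$ queries with at most $2k$ nonzero coordinates suffice in expectation, whatever the coefficients.

**Remark.** Open Problem 1 of Kane, Lovett and Moran (2018) asks whether, for fixed $d$, logarithmic depth is possible when every query is obtained by applying one of finitely many functions to a tuple of items. It also asks whether the depth can be $O(d\log n)$. Our queries have this form, with arity depending on $d$. Each constant in Lemma 1 is one of finitely many functions of at most $d+1$ items, and each meter threshold is one of finitely many rational combinations of at most $m$ such constants. Theorem 1 thus answers the first question positively. Theorem 2 comes within a factor $d^{o(1)}$ of the second, using randomization.

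### 4.4 A Query Lower Bound

We recall the standard counting bound, which holds even for unrestricted linear queries.

**Proposition 1.** For $n\ge2d$ items in general position, every zero-error algorithm has cost at least $(d-1)\log_3(n/d)$.

Since $\log n=\log(n/d)+\log d$, Theorem 2 is optimal up to a factor $d^{o(1)}$ for all $n\ge2d$.

## 5 Conclusion

Restricting each query to two rescaled items does not change the exponent of the dimension in point location. Central cuts answer most future requests on a measured pair, and averaging limits both the number of pairs measured and the damage done by inaccurate measurements. We have not removed the factor $d^{o(1)}$, and we do not know whether the almost linear bound for generalized comparisons can be made deterministic.

## Appendix A. Omitted Proofs in Section 4.1

**Proof of Lemma 1.** For an independent set $B$ and an item $i$ in its span, write
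$$h_i=\sum_{k\in B}a_{ik}h_k,\qquad t_{ik}=|a_{ik}y_k|.$$
Say that $B$ *$\lambda$-represents* $i$ if $i$ is in its span and $\sum_kt_{ik}\le\lambda|y_i|$.

For bases of a fixed subspace, let $\operatorname{vol}(B)=|\det(h_k/y_k)_{k\in B}|$, computed in that subspace. Exchanging $k$ for $i$ multiplies the volume by $t_{ik}/|y_i|$. Hence a maximum-volume basis of a set $d$-represents every item of that set.

*Choosing $R$.* We use the following form of the $\epsilon$-net theorem (Blumer et al., 1989). If a set family has growth function $\Pi$ and $r'\ge16$, then the probability that $r'$ independent samples miss some set of measure greater than $1/2$ is at most $2\Pi(2r')2^{-r'/4}$.

Draw $r=Cd$ independent uniform samples from $U$. Fix at most $d$ sample positions and condition on their items, supposing that these form an independent set $B$. Let $W_x$ be the set of items that $B$ does not $d$-represent at $x$. An item outside the span of $B$ belongs to every $W_x$. For any other item, membership is the conjunction of the two inequalities
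$$\sum_k|a_{ik}||y_k|\pm d\sum_ka_{ik}y_k>0 .$$
They are linear in $(y_k,|y_k|)_{k\in B}$, so Sauer's lemma gives $\Pi(2r)\le(eC)^{4d}$.

Apply the theorem to $r-d$ of the other samples, and take a union bound over the at most $(eC)^d$ choices of positions. The failure probability is at most $2(eC)^{5d}2^{-(C-1)d/4}$, which is less than $1$ for a large constant $C$. Fix a successful sample $R$.

For every $x$, a maximum-volume basis $B^*$ of $R$ has $W_x\cap R=\emptyset$. Therefore $B^*$ $d$-represents at least half of $U$.

The tree has three stages.

*Stage 1.* Start with a fixed basis $B$ of $R$, and process each other item $i\in R$ once. Find the largest of $|y_i|$ and the terms $t_{ik}$ by pairwise requests. If it is $t_{ik}$, exchange $k$ for $i$.

This multiplies $\operatorname{vol}(B)$ by $\lambda=\max\{1,\max_kt_{ik}/|y_i|\}$. By multilinearity of the determinant, adding $i$ multiplies the maximum volume among the items seen so far by at most $\max\{1,\sum_kt_{ik}/|y_i|\}\le d\lambda$. At the end, $\operatorname{vol}(B)\ge d^{-r}\operatorname{vol}(B^*)$.

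*Stage 2.* Test whether $t_{ik}>2|y_i|$ for some $i\in R\setminus B$ and $k\in B$. If so, make the first such exchange and repeat. Each exchange more than doubles the volume, so there are at most $r\log_2d$ exchanges.

The final $B$ $2d$-represents every item of $R$. Substituting these representations into those by $B^*$ shows that $B$ $2d^2$-represents at least half of $U$.

*Stage 3.* Let $G=4d^3$. The *comparisons of item $i$* are those of $t_{il}$ with $g\,t_{ik}$, for distinct $k,l\in B$ with $a_{ik}a_{il}\ne0$ and $g\in\{1/G,2/G,\dots,1\}$.

For each pair $k<l$, the items of $U$ in the span of $B$ contribute at most $2G|U|$ thresholds on $u_k-u_l$, counted with multiplicity. Choose at most $4Gd^2$ of them so that each open interval of their complement contains at most $|U|/(2d^2)$ thresholds, and request these. There are at most $d^2/2$ pairs, so at most $|U|/4$ items have an undecided comparison.

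Thus at least $|U|/4$ items $i$ are $2d^2$-represented and have all their comparisons decided. For such an item, all inputs with the given signs that reach the same leaf have the same largest term $t_{ik^*}$. They also agree on each ratio $t_{il}/t_{ik^*}$ to within $1/G$. They therefore agree on $y_i/t_{ik^*}$ to within $d/G=1/(4d^2)$. At $x$, this quantity has absolute value at least $1/(2d^2)$, so its sign is determined.

*Counting leaves.* The depth is $d^{O(1)}$. The sequence of bases has $O(d\log d)$ steps with $O(d^2)$ options each, giving $2^{O(d\log^2d)}$ sequences. Once the sequence is fixed, all requests belong to a list of $d^{O(1)}$ hyperplanes in $x\in\mathbb R^d$. These have $d^{O(d)}$ open cells, and the cell determines the answers. Hence $\log N=O(d\log^2d)$. ∎

## Appendix B. Omitted Proofs in Section 4.2

**Proof of Lemma 2.** Let $W$ be the total weight before a call. The initial mass is at most $ZW$, and each cut at least halves the mass in $I$. The final mass is therefore at most $W/P$. Every doubled hypothesis contributes at least its weight to this mass, so the new total weight is at most $(1+1/P)W$.

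After at most $P$ calls, the total weight is at most $e|\Omega|$. A hypothesis with $f$ faults has weight $2^f$, so $f\le\log_2|\Omega|+2$. ∎

**Proof of Theorem 1.** Orient all requests so that $j<k$. Let $\Omega$ be the set of $N$ leaves, and let $\Theta_\omega(j,k)$ consist of the constants requested on this pair along the path to $\omega$. Take $Z=P=T$ and use the warm-up rule.

Each measurement of a pair after the first occurs because the preceding interval contained a threshold of the true leaf. It can thus be charged to a distinct faulty call. There are at most $m^2+F$ measurements. Each costs $O(\log T)$ queries, including the direct request.

By Lemma 1, a phase costs $O(d^2\log d)$, and there are $O(\log n)$ phases. ∎

## Appendix C. Omitted Proofs in Section 4.3

**Proof of Lemma 3.** For the request $e=(j,k,c)$, put
$$z_e=u_j-u_k-c=v_j-v_k-\beta_e .$$
The minimum spanning forest contains a path from $j$ to $k$ whose edges all have weight at most $|z_e|$. On a forest edge, the absolute difference of the two values of $v$ equals the weight. Hence $|v_j-v_k|\le(m-1)|z_e|$, and
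$$|\beta_e|\le m|z_e|. \tag{1}$$

Since $\Gamma_\omega$ is symmetric, we may assume $v_j\ge v_q\ge v_k$. Define
$$J_1=I_{jq}-(o_j-o_q),\qquad J_2=(o_k-o_q)-I_{kq}.$$
These contain $v_j-v_q$ and $v_q-v_k$, respectively. Each is either $\{0\}$ or an open subinterval of $(0,\infty)$ that avoids $\Gamma_\omega$, and at least one is of the second kind.

Suppose $c\in I_{jq}-I_{kq}$. Then $\beta_e\in J_1+J_2$, so $\beta_e>0$ and both intervals meet $[0,\beta_e]$. All multiples of $\beta_e/(4m)$ in this range belong to $\Gamma_\omega$, so each interval has length at most $\beta_e/(4m)$. Their sum contains both $\beta_e$ and $\beta_e+z_e$. Thus $|z_e|\le\beta_e/(2m)$, contradicting (1). ∎

To prove Lemma 4, we need an entropy inequality. Let $\varphi(a)=a\ln(1/a)$ with $\varphi(0)=0$, and let $\operatorname{Ent}(p)=\sum_t\varphi(p(t))$. For nonnegative vectors $p,p'$, each of mass at most $1$,
$$2\operatorname{Ent}\Big(\frac{p+p'}2\Big)-\operatorname{Ent}(p)-\operatorname{Ent}(p')\ \ge\ \sum_t\frac{(p(t)-p'(t))^2}{2(p(t)+p'(t))}\ \ge\ \frac{\|p-p'\|_1^2}{4}. \tag{2}$$
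The first inequality follows from $(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)\ge\delta^2$. The second is Cauchy–Schwarz.

**Proof of Lemma 4.** We first record what is independent of what. The request sequence and the true hypothesis depend only on $u$. The requests received by the groups at level $\ell$ depend only on $u$ and on random choices at earlier levels. Once these choices and the pivots at level $\ell$ are fixed, so are all measurements, vectors $p_j$, and choices among the three rules at that level. This is because each level uses only its own meter and intervals. In particular, all these data are independent of the numbers $\xi_t$ at level $\ell$.

Each request visits at most one group per level. So $V_\ell\le2T$, and a level has at most $T$ units. For a unit, let $\nu$ be its final number of members, $a$ its number of preparation steps, and $f$ its number of faulty calls. A variable of a group belongs to at most $\log_2m\le L$ of its units. Summing over the units at level $\ell$ gives
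$$\sum\nu\le LV_\ell. \tag{3}$$

**First claim.** By (2), each preparation step increases $\sum_j\operatorname{Ent}(p_j)$ by at least $1/4$. This sum never exceeds $\nu\ln m$, so
$$a\le4\nu\ln m\le\nu L. \tag{4}$$
The unit makes at most $(\nu+2a)\rho L\le3\rho L^2\nu$ meter calls. By (3), level $\ell<\Lambda$ makes at most $3\rho L^3V_\ell\le6\rho L^3T$ calls, which is within capacity. Each call costs $O(L)$ queries.

In a delegation step, $\sum_t\min\{p_j(t),p_k(t)\}\ge1/2$. The probability that $j$ and $k$ share no tag is therefore at most
$$\prod_t\big(1-\min\{1,Lp_j(t),Lp_k(t)\}\big)\le e^{-L/2}.$$
Such steps contribute at most $Te^{-L/2}\le1$ direct queries in expectation.

Level $\Lambda$ makes at most $T$ calls. Its groups contain at most $\rho V_\Lambda$ pairs in total. By Lemma 3 with $q=k$, each repeated measurement of a pair within a group is charged to a distinct faulty call. This level therefore costs $O((\rho V_\Lambda+F)L)$.

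**Second claim.** Fix $\ell<\Lambda$. In each unit, the values $v_q$ of the pivots divide the line into open intervals. A *block* is either the set of members whose values lie in one such interval, or a single pivot.

*Blocks have few seniors.* A unit has at most $M_\ell/2=\rho b$ seniors. Any $b$ seniors that are consecutive in the order of $v$ contain no pivot with probability at most $(1-1/\rho)^{\rho L}\le e^{-L}$. Thus, except with probability $mTe^{-L}\le T^{-8}$, every block at this level has at most $b$ seniors.

The exceptional event contributes at most $1$ to $\mathbb EV_{\ell+1}$. Condition on earlier choices and pivots for which it does not occur, and fix a unit. The remaining expectations are over its numbers $\xi_t$.

*Few preparation steps cross blocks.* Call a preparation step *crossing* if $j$ and $k$ lie in different blocks. Then some pivot lies weakly between them. Inference has failed, so by Lemma 3 one of their latest measurements against that pivot was faulty. The step replaces both measurements, so no fault is charged twice. There are at most $f$ crossing steps.

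*Counting tags.* Member $j$ ever acquires tag $t$ with probability at most $L$ times the largest value taken by $p_j(t)$. That value is at most the initial value plus the sum of all its increases. In one averaging, the increases of all entries sum to $\|p_j-p_k\|_1/2\le1$. By (4), the number $A$ of acquired pairs $(j,t)$ satisfies
$$\mathbb EA\le L(\nu+a)\le2L^2\nu. \tag{5}$$

*Counting stray tags.* Call $(j,t)$ *stray* if $j$ and $t$ lie in different blocks, and let $S$ be the number of acquired stray pairs. We show that
$$\mathbb ES\le Lf+L^2\sqrt{\nu f}. \tag{6}$$
Let $r_j$ be the restriction of $p_j$ to its stray coordinates. It is zero when $j$ joins. A noncrossing step averages $r_j$ and $r_k$, while a crossing step increases the total stray mass by at most $2$. If $f=0$, then $S=0$, so assume $f\ge1$.

Put $\Psi=\sum_j\operatorname{Ent}(r_j)$. Since $0\le\operatorname{Ent}(r_j)\le\operatorname{Ent}(p_j)\le\ln m$, a crossing step decreases $\Psi$ by at most $2\ln m$. Concavity gives $\varphi(z)\le2z\ln m+m^{-2}$. There are at most $m^2$ stray entries, of total mass at most $2f$, so the final value of $\Psi$ is at most $4f\ln m+1$.

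The noncrossing steps therefore increase $\Psi$ by at most $6f\ln m+1\le fL$ in total. By (2),
$$\sum_{\text{noncrossing steps}}\|r_j-r_k\|_1^2\le4fL .$$
By Cauchy–Schwarz and (4), the increases of stray entries over all steps sum to at most
$$f+\tfrac12\sqrt{4afL}\le f+L\sqrt{\nu f}.$$
Multiplying by $L$, as in the proof of (5), gives (6).

*Counting variables at the next level.* Suppose tag $t$ is acquired by $\sigma_t$ seniors and $\kappa_t$ juniors, and that $S_t$ of these acquisitions are stray. Then $\sigma_t\le b+S_t$ and $\kappa_t\le\rho b$. The groups indexed by $t$ have total size at most
$$\sigma_t\lceil\kappa_t/b\rceil+\kappa_t\lceil\sigma_t/b\rceil\le\sigma_t+\kappa_t+\frac{2\sigma_t\kappa_t}{b}\le\sigma_t+3\kappa_t+2\rho S_t .$$
Sum over $t$ and apply (5), (6), and $2\rho\sqrt{\nu f}\le\nu+\rho^2f$. The expected contribution of the unit to $V_{\ell+1}$ is at most
$$3\,\mathbb EA+2\rho\,\mathbb ES\le7L^2\nu+2\rho^2L^2f .$$

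Finally, Lemma 2 gives $\sum f\le F$ over the units of the level. Summing with (3) and adding the exceptional event proves the claim. ∎

**Proof of Theorem 2.** Since $V_0\le m$, the second claim of Lemma 4 gives by induction
$$\mathbb EV_\ell\le(8L^3)^\ell\,(m+3\rho^2L^2F).$$
We have $F=O(\log N+mL)$. By the first claim, the expected number of queries is
$$O\big(\rho^3L^7(8L^3)^\Lambda(m+\log N)\big).$$
Since $\Lambda\le\log_2m/\log_2\rho$, both $\rho^3$ and $(8L^3)^\Lambda$ are $2^{O(\sqrt{\log m\log L})}$. This proves the first statement.

For the trees of Lemma 1, we have $m=O(d)$, $L=O(\log d)$ and $\log N=O(d\log^2d)$. A phase therefore costs $d\cdot2^{O(\sqrt{\log d\log\log d})}$ queries in expectation. There are $O(\log n)$ phases, and the reduction to generic inputs at most doubles the cost. ∎

## Appendix D. Omitted Proofs in Section 4.4

**Proof of Proposition 1.** A central arrangement of $n$ hyperplanes in general position in $\mathbb R^d$ has $2\sum_{i<d}\binom{n-1}{i}$ open cells (Cover, 1965). This number is at least $(n/d)^{d-1}$.

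Choose one point from each cell, and let $x$ be uniform among these points. A correct ternary tree sends them to distinct leaves. By Kraft's inequality, its average depth is at least $(d-1)\log_3(n/d)$. Averaging over the algorithm's random choices completes the proof. ∎
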